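# A Short Convergence Proof for Distributed Dynamic Safe Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed dynamic safe screening (DDSS) trains a sparse model by alternating feature elimination with lock-free, variance-reduced proximal updates. Bao, Wu, Xian and Huang proved that it converges linearly. Their argument uses six lemmas, including Bregman divergence estimates and a bound on the correlation between pairs of updates. In this paper, we prove the same theorem from one elementary inequality for a single step. The key observation is that data sparsity limits strong convexity: if each block appears in at most a fraction $\Delta$ of the samples, then $\mu\le\Delta L$. All effects of asynchrony then fit into one error term, which the triangle inequality controls. The proof is self-contained and does not need the individual losses to be convex. It also allows a step size larger by a factor $1/\Delta$ and improves the contraction per epoch from $2/3$ to $1/5$.

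## 1 INTRODUCTION

Sparse regularization is a standard tool for learning from high-dimensional data. Given $A=[a_1,\dots,a_n]^\top\in\mathbb R^{n\times p}$ and $\lambda>0$, we study

$$
\min_{x\in\mathbb R^p}\ \mathcal P(x):=\mathcal F(x)+\lambda\Omega(x),\qquad
\mathcal F=\frac1n\sum_{i=1}^n\mathcal F_i,\qquad
\Omega(x)=\sum_{j=1}^q\Omega_j([x]_j).\tag{1}
$$

Here $\mathcal F_i(x)=f_i(a_i^\top x)$, the coordinates are partitioned into $q$ blocks, $[x]_j$ is block $j$ of $x$, and each $\Omega_j$ is a norm.

The DDSS method of Bao et al. [2022a] (see also [Bao et al., 2022b]) solves (1) in epochs. Each epoch removes blocks that are certified to vanish at the solution and then performs $K$ asynchronous stochastic updates. Let $\mu$ be the strong convexity constant, $L$ the smoothness constant, $\kappa=L/\mu$, $\tau$ the overlap bound and $\Delta$ the block sparsity, all defined in Section 3.1. Their main theorem states that if

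$$
\tau\le\frac1{10\sqrt\Delta},\qquad
\eta=\min\Big\{\frac1{24\kappa L},\frac{\kappa}{2L},\frac{\kappa}{10\tau L}\Big\},\qquad
K=\frac{4\log3}{\eta\mu},\tag{2}
$$

then $S$ epochs with step size $\eta$ multiply the expected squared distance to the solution by at most $(2/3)^S$.

Their proof is the only one we know. It meets two errors caused by stale reads: the squared size of the staleness, and its inner product with the current update. Both are expanded into inner products of pairs of updates and estimated by an inequality of Leblond et al. [2017]. This refinement seems necessary at first sight. The triangle inequality would require $\eta\mu\tau^2$ to be small, while the delay term in (2) only gives $\eta\mu\tau\le1/10$.

In this paper, we show that the refinement can be dropped. A block gets its curvature only from the samples that contain it, so $\mu\le\Delta L$. This forces $\eta\mu\le\Delta/24$, and $\eta\mu\tau^2$ is small automatically. Both errors are then at most a constant times $\Delta$ times the squared staleness, and no two updates ever have to be compared. Table 1 summarizes the differences.

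**Table 1:** The two proofs of the convergence theorem. Both start from the known safety of screening, which is not counted.

| | Bao et al. [2022a] | This paper |
|---|---|---|
| Auxiliary lemmas | 6 (two use outside results) | 2 |
| Bregman divergences and co-coercivity | Yes | No |
| Correlations between pairs of updates | Yes | No |
| Delay errors expanded over past updates | 2 | 1 |
| Uses convexity of each $\mathcal F_i$ | Yes | No |
| Step size | $1/(24\kappa L)$ | up to $1/(24\Delta\kappa L)$ |
| Contraction per epoch | $2/3$ | $1/5$ |

**Contributions.** **First**, we give a short proof of the convergence theorem for DDSS, with inconsistent reads and over the full range of $\tau$ in (2). **Second**, we remove the convexity of the individual losses, which the earlier proof uses in its Lemma 2. **Third**, the same computation gives a better contraction factor and permits epochs shorter by a factor of order $1/\Delta$.

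### 1.1 Related Works

**Asynchronous Stochastic Methods.** We work in the perturbed iterate framework of Mania et al. [2017]. From that paper come the virtual iterates, the transfer of strong convexity from the read to the virtual iterate, and the sparse variance-reduced estimator with the idea of its variance bound. The "after read" labeling is due to Leblond et al. [2017]. Pedregosa et al. [2017] introduced the sparse proximal step and the condition $\tau\le1/(10\sqrt\Delta)$. Like them and Bao et al., we pay for delays with a negative multiple of the squared update. Our final weighted summation is standard, and Feyzmahdavian and Johansson [2023] give a general version of it.

**Uses of Sparsity.** Reddi et al. [2015] express sparsity through the first inequality of our Lemma 1, in a study of smooth problems with consistent reads. Stich et al. [2021] observe that a sparse stochastic gradient $g$ satisfies $\|\mathbb Eg\|^2\le\Delta\,\mathbb E\|g\|^2$, and use this to simplify and sharpen the analysis of asynchronous SGD. The bound $\mu\le\Delta L$ is an elementary relative of these facts. Our contribution is to use it to merge the delay errors of the proximal method.

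**Variance Reduction and Safe Screening.** Balamurugan and Bach [2016] analyze sequential SVRG using only monotonicity and Lipschitz continuity, and we adopt this viewpoint. The screening test, its safety and the identification argument are due to Fercoq et al. [2015] and Ndiaye et al. [2017]. We reprove these screening facts for completeness and claim no novelty for them.

## 2 THE DDSS METHOD

We recall the shared-memory algorithm of Bao et al. [2022a], which is the subject of their theorem.

### 2.1 Sparse Proximal Update

Let $\Psi_i$ be the set of blocks on which $\nabla\mathcal F_i$ is not identically zero, and let $P_i$ be the coordinate projection onto these blocks. Then

$$
\nabla\mathcal F_i(x)=P_i\nabla\mathcal F_i(P_ix).\tag{3}
$$

Put $n_j=|\{i:j\in\Psi_i\}|$ and $d_j=n/n_j$. Strong convexity of $\mathcal F$ ensures $n_j\ge1$. Let $D_i$ multiply each block $j\in\Psi_i$ by $d_j$ and every other block by zero, so that $\frac1n\sum_iD_i=I$. Let $\phi_i(x)=\sum_{j\in\Psi_i}d_j\Omega_j([x]_j)$.

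Given a snapshot $x^0$, a read $\hat x$ and a sample $i$, the update $\delta$ is

$$
v=\nabla\mathcal F_i(\hat x)-\nabla\mathcal F_i(x^0)+D_i\nabla\mathcal F(x^0),\qquad
\delta=\operatorname{prox}_{\eta\lambda\phi_i}(\hat x-\eta v)-\hat x,\tag{4}
$$

where $\operatorname{prox}_g(u)=\arg\min_z\{g(z)+\frac12\|z-u\|^2\}$.

**Algorithm 1 (Sha-DDSS).** Start from $\tilde x_0\in\mathbb R^p$ and $\mathcal B_0=\{1,\dots,q\}$. For $s=0,1,\dots$:

1. Screen $\mathcal B_s$ to obtain the active set $\mathcal B_{s+1}\subseteq\mathcal B_s$.
2. Let $x^0$ be $\tilde x_s$ with the removed blocks set to zero. Restrict the problem to $\mathcal B_{s+1}$, store $x^0$ in shared memory and compute $\nabla\mathcal F(x^0)$.
3. Run $K$ iterations in parallel without locks. Iteration $t\in\{0,\dots,K-1\}$ reads $\hat x^t$, draws $i_t$, computes $\delta_t$ by (4) and adds it to the memory.
4. When all writes have finished, call the content of the memory $\tilde x_{s+1}$.

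Removed blocks stay at zero. Thus $\tilde x_s$ is the vector $x_{\mathcal B_s}$ of Bao et al., padded with zeros.

### 2.2 Dynamic Safe Screening

A screening rule is *safe* if it removes only blocks on which the solution $x^*$ of (1) vanishes. This is all that either convergence proof uses about screening.

The particular rule in DDSS is the gap test. Let $A_j$ consist of the columns of $A$ in block $j$, let $\Omega_j^D$ be the dual norm of $\Omega_j$, and put $\Omega_j^D(A_j)=\max_{\|u\|\le1}\Omega_j^D(A_j^\top u)$. Let $\gamma>0$ be a common Lipschitz constant of the derivatives $f_i'$. One exists under Assumption 2 below, where we take $f_i$ constant if $a_i=0$. With $f_i^*$ the Fenchel conjugate, the dual objective is $\mathcal D(y)=-\frac1n\sum_if_i^*(-y_i)$. Define

$$
u^s=-\big(f_i'(a_i^\top\tilde x_s)\big)_{i=1}^n,\qquad
c_s=\max\Big\{1,\ \max_{j\in\mathcal B_s}\frac{\Omega_j^D(A_j^\top u^s)}{n\lambda}\Big\},\qquad
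y^s=\frac{u^s}{c_s}.
$$

Block $j\in\mathcal B_s$ is removed when

$$
\Omega_j^D(A_j^\top y^s)+\Omega_j^D(A_j)\,r_s<n\lambda,\qquad
r_s=\sqrt{2n\gamma\big(\mathcal P(\tilde x_s)-\mathcal D(y^s)\big)}.\tag{5}
$$

Appendix A.3 verifies that this test is safe.

**Remark 1.** Bao et al. write a Lipschitz constant $L$ where (5) has $n\gamma$. It must be read with the normalization above, rather than as the $L$ of Assumption 2, for the test to be safe as their proof requires. For example, take $n=5$, $p=1$, $a_i=1$, $f_i(z)=\frac12(z-1)^2$, $\Omega=|\cdot|$, $\lambda=\frac12$ and $\tilde x_0=1$. Replacing $n\gamma=5$ by $L=1$ would remove the only feature, although $x^*=\frac12$.

## 3 THEORETICAL ANALYSIS

We first state the model, which is that of Bao et al. [2022a], and then the results. The proofs are in the appendix.

### 3.1 Assumptions, Definitions, and Properties

**Assumption 1 (Strong Convexity).** The function $\mathcal F$ is $\mu$-strongly convex with $\mu>0$, and $\Omega$ is convex and block separable. In particular,
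$$\langle\nabla\mathcal F(x)-\nabla\mathcal F(x'),x-x'\rangle\ge\mu\|x-x'\|^2\quad\text{for all }x,x'.$$

**Assumption 2 (Smoothness).** Every $\mathcal F_i$ has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 3 (Bounded Overlap).** For some integer $\tau\ge0$, iteration $t$ finishes writing before iteration $t+\tau+1$ starts reading.

**Definition 1 (Block Sparsity).** We set $\Delta=\max_jn_j/n\in(0,1]$.

**Property 1 (Independence).** Iterations are numbered in the order in which their reads finish, and each sample is drawn afresh after its read. Hence $i_t$ is uniform on $\{1,\dots,n\}$ given the earlier epochs, the reads $\hat x^0,\dots,\hat x^t$ and the samples $i_0,\dots,i_{t-1}$.

**Property 2 (Atomic Writes).** Additions to a single coordinate are atomic, so no update is lost.

Define the virtual iterates by $x^{t+1}=x^t+\delta_t$, and put $\delta_t=0$ for $t<0$. Then $\tilde x_{s+1}=x^K$. The read $\hat x^t$ differs from $x^t$ only by missing some coordinates of the preceding $\tau$ updates. The triangle inequality therefore gives

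$$
\|x^t-\hat x^t\|\le\sum_{k=1}^{\tau}\|\delta_{t-k}\|.\tag{6}
$$

We use nothing else about the delays.

### 3.2 Theoretical Results

**Theorem 1 (Convergence).** *In the setting of Section 3.1, run Algorithm 1 with the test (5) or any other safe rule. Suppose that*

$$
\tau\le\frac1{10\sqrt\Delta},\qquad 0<\eta\le\frac1{24\Delta\kappa L},\qquad K\ge\frac4{\eta\mu}.
$$

*Then, for every $S\ge0$,*

$$
\mathbb E\|\tilde x_S-x^*\|^2\le5^{-S}\,\|\tilde x_0-x^*\|^2.
$$

**Remark 2.** This contains Theorem 1 of Bao et al. [2022a]. The step size in (2) is admissible because $\Delta\le1$. The value of $K$ in (2) is admissible whichever way it is rounded, because $4\log3>4.39$ and $\eta\mu\le1/24$. Both $\tilde x_S$ and $x^*$ vanish outside $\mathcal B_S$, so our left side equals their $\mathbb E\|x_{\mathcal B_S}-x^*_{\mathcal B_S}\|^2$. Finally, $5^{-S}\le(2/3)^S$.

**Remark 3.** The bound $\mu\le\Delta L$ gives $\kappa\ge\max\{1,10\tau\}$, so the minimum in (2) is always its first entry. The epochs in (2) thus have length $96(\log3)\kappa^2$. Theorem 1 allows length $\lceil96\Delta\kappa^2\rceil$.

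We also record the usual consequence for screening. Put $y^*=-(f_i'(a_i^\top x^*))_{i=1}^n$ and $\mathcal B^*=\{j:\Omega_j^D(A_j^\top y^*)=n\lambda\}$.

**Theorem 2 (Screening Ability).** *In the setting of Theorem 1, use the test (5). On any run in which the gap $\mathcal P(\tilde x_s)-\mathcal D(y^s)$ tends to zero, all blocks outside $\mathcal B^*$ are removed after finitely many epochs. If every $f_i$ is convex and bounded below, this happens almost surely.*

**Remark 4.** For their corresponding result, Bao et al. infer convergence of the gap from strong duality. We verify it under the stated condition on the losses, which keeps $\mathcal D(y^s)$ finite and covers the squared and logistic losses. Theorem 1 does not need this condition.

## 4 CONCLUSION

We proved the linear convergence of DDSS from a single-step inequality and one summation. The inequality $\mu\le\Delta L$ shows that a stale read costs only a constant times $\Delta$ times its squared error, so the triangle inequality suffices for all $\tau\le1/(10\sqrt\Delta)$. The shorter argument also covers nonconvex components and larger step sizes, with a better contraction factor.

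## References

[Balamurugan and Bach, 2016] P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. In *NeurIPS*, 2016.

[Bao et al., 2022a] R. Bao, X. Wu, W. Xian, and H. Huang. Distributed dynamic safe screening algorithms for sparse regularization. arXiv:2204.10981, 2022.

[Bao et al., 2022b] R. Bao, X. Wu, W. Xian, and H. Huang. Doubly sparse asynchronous learning for stochastic composite optimization. In *IJCAI*, pages 1916–1922, 2022.

[Fercoq et al., 2015] O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. In *ICML*, 2015.

[Feyzmahdavian and Johansson, 2023] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. *JMLR*, 2023. arXiv:2109.04522.

[Leblond et al., 2017] R. Leblond, F. Pedregosa, and S. Lacoste-Julien. ASAGA: asynchronous parallel SAGA. In *AISTATS*, 2017.

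[Mania et al., 2017] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[Ndiaye et al., 2017] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *JMLR*, 2017.

[Pedregosa et al., 2017] F. Pedregosa, R. Leblond, and S. Lacoste-Julien. Breaking the nonsmooth barrier: a scalable parallel method for composite optimization. In *NeurIPS*, 2017.

[Reddi et al., 2015] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. On variance reduction in stochastic gradient descent and its asynchronous variants. In *NeurIPS*, 2015.

[Stich et al., 2021] S. U. Stich, A. Mohtashami, and M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. In *AISTATS*, 2021.

## A Appendix

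Sections A.1 and A.2 contain the whole convergence proof. Sections A.3 and A.4 concern the gap test.

### A.1 Basic Lemmas

Fix a nonempty active set outside which $x^*$ vanishes, and restrict all vectors and functions to it. The restricted problem still has minimizer $x^*$. It still satisfies (3), Assumptions 1 and 2, and $n_j/n\le\Delta$. In this subsection, $\mathbb E$ averages over a uniform index $i$, and
$$\xi_i(x)=\nabla\mathcal F_i(x)-\nabla\mathcal F_i(x^*).$$

**Lemma 1.** *For all $z$ and $x$,*

$$
\mathbb E\|P_iz\|^2\le\Delta\|z\|^2,\qquad
\mathbb E\|\xi_i(x)\|^2\le\Delta L^2\|x-x^*\|^2,\qquad
\mu\le\Delta L.
$$

*Proof.* First, $\mathbb E\|P_iz\|^2=\sum_j\frac{n_j}n\|[z]_j\|^2\le\Delta\|z\|^2$. Now let $z=x-x^*$. By (3) and Assumption 2, we have $\xi_i(x)=P_i\xi_i(x)$ and $\|\xi_i(x)\|\le L\|P_iz\|$. This gives the second claim. For $z\ne0$ it also gives the third, since

$$
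\mu\|z\|^2\le\mathbb E\langle\xi_i(x),z\rangle=\mathbb E\langle\xi_i(x),P_iz\rangle\le L\,\mathbb E\|P_iz\|^2\le\Delta L\|z\|^2.\qquad\square
$$

Put $h=\eta\mu$. The step size condition of Theorem 1 reads $\eta\le\mu/(24\Delta L^2)$. Together with Lemma 1, it yields

$$
\eta^2\Delta L^2\le\frac h{24},\qquad h\le\frac{\mu^2}{24\Delta L^2}\le\frac\Delta{24}.\tag{7}
$$

**Lemma 2.** *Fix any three vectors $x,\hat x,x^0$, and define $\delta$ by (4) with $0<\eta\le1/(24\Delta\kappa L)$. Then*

$$
\mathbb E\|x+\delta-x^*\|^2\le(1-h)\|x-x^*\|^2+\frac h6\|x^0-x^*\|^2-\frac14\mathbb E\|\delta\|^2+5\Delta\|x-\hat x\|^2.
$$

*Proof.* Write $z=x-x^*$, $\hat z=\hat x-x^*$, $z^0=x^0-x^*$ and $e=x-\hat x$. Set

$$
w=v-D_i\nabla\mathcal F(x^*)=\xi_i(\hat x)-\big(\xi_i(x^0)-D_i\bar\xi\,\big),\qquad \bar\xi=\mathbb E\,\xi_i(x^0).
$$

The vector $d_j[\bar\xi]_j$ is the mean of $[\xi_i(x^0)]_j$ over the samples with $j\in\Psi_i$. Subtracting $D_i\bar\xi$ therefore centers each block on those samples and leaves it zero on the others. So the term in parentheses has mean zero and second moment at most $\mathbb E\|\xi_i(x^0)\|^2$. Assumption 1 and Lemma 1 give

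$$
\mathbb E\langle w,\hat z\rangle\ge\mu\|\hat z\|^2,\qquad
\mathbb E\|w\|^2\le2\Delta L^2\big(\|\hat z\|^2+\|z^0\|^2\big).\tag{8}
$$

By the definition of the proximal map, $-\delta-\eta v\in\eta\lambda\,\partial\phi_i(\hat x+\delta)$. By the optimality of $x^*$, applied block by block, $-\eta D_i\nabla\mathcal F(x^*)\in\eta\lambda\,\partial\phi_i(x^*)$. The subdifferential of a convex function is monotone, so

$$
\langle\delta+\eta w,\ \hat z+\delta\rangle\le0.
$$

Also $\delta=P_i\delta$, because $v=P_iv$ and $\phi_i$ involves only the blocks in $\Psi_i$. Hence

$$
\begin{aligned}
\|z+\delta\|^2
&=\|z\|^2-\|\delta\|^2+2\langle\delta,\hat z+\delta\rangle+2\langle\delta,P_ie\rangle\\
&\le\|z\|^2-\|\delta\|^2-2\eta\langle w,\hat z\rangle-2\eta\langle w,\delta\rangle+2\langle\delta,P_ie\rangle\\
&\le\|z\|^2-\tfrac14\|\delta\|^2-2\eta\langle w,\hat z\rangle+2\eta^2\|w\|^2+4\|P_ie\|^2.
\end{aligned}
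$$

The last step uses $2ab\le\frac12a^2+2b^2$ and $2ab\le\frac14a^2+4b^2$, each with $a=\|\delta\|$. Taking expectations and applying (7), (8) and Lemma 1, we obtain

$$
\mathbb E\|z+\delta\|^2\le\|z\|^2-\tfrac14\mathbb E\|\delta\|^2-\tfrac{11}6h\|\hat z\|^2+\tfrac h6\|z^0\|^2+4\Delta\|e\|^2.
$$

Finally, $z=\hat z+e$ gives $\|z\|^2\le\frac32\|\hat z\|^2+3\|e\|^2$, and (7) gives $3h\le\Delta$. Thus $-\frac{11}6h\|\hat z\|^2\le-h\|z\|^2+\Delta\|e\|^2$, and the lemma follows. $\square$

### A.2 Proof of Theorem 1

*Proof.* Fix an epoch $s$ and condition on everything before its inner iterations. If $\mathcal B_{s+1}$ is empty, safety gives $\tilde x_{s+1}=0=x^*$. Otherwise, put
$$\alpha_t=\mathbb E\|x^t-x^*\|^2,\qquad \beta_t=\mathbb E\|\delta_t\|^2.$$
These are finite, since an epoch has finitely many possible trajectories.

The vector $x^t$ is determined by the earlier reads and samples. By Property 1, Lemma 2 therefore applies conditionally to $(x^t,\hat x^t,x^0)$. With (6) and the Cauchy–Schwarz inequality, it gives

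$$
\alpha_{t+1}\le(1-h)\alpha_t+\frac h6\alpha_0-\frac14\beta_t+5\Delta\tau\sum_{k=1}^\tau\beta_{t-k}.
$$

Multiply by $\omega_t=(1-h)^{K-1-t}$ and sum over $0\le t<K$. The $\alpha$ terms telescope, and $h\sum_t\omega_t\le1$. For $k\le\tau$ we have $\omega_{t+k}\le2\omega_t$, because $h\tau\le\Delta\tau\le\frac1{10}$ and so $(1-h)^k\ge1-h\tau\ge\frac12$. Therefore

$$
\alpha_K\le\Big((1-h)^K+\frac16\Big)\alpha_0+\Big(10\Delta\tau^2-\frac14\Big)\sum_{t=0}^{K-1}\omega_t\beta_t
\le\Big(\exp(-4)+\frac16\Big)\alpha_0\le\frac{\alpha_0}5,
$$

where we used $10\Delta\tau^2\le\frac1{10}$ and $hK\ge4$.

Screening sets to zero only blocks on which $x^*$ is zero, so $\alpha_0\le\|\tilde x_s-x^*\|^2$. Removing the conditioning gives
$$\mathbb E\|\tilde x_{s+1}-x^*\|^2\le\tfrac15\,\mathbb E\|\tilde x_s-x^*\|^2.$$
Induction on $s$ completes the proof. $\square$

### A.3 Safety of the Gap Test

Since $\nabla\mathcal F(x^*)=-\frac1nA^\top y^*$ and each $\Omega_j$ is a norm, the optimality of $x^*$ means that, for every $j$,

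$$
\Omega_j^D(A_j^\top y^*)\le n\lambda,\qquad
\langle A_j^\top y^*,[x^*]_j\rangle=n\lambda\,\Omega_j([x^*]_j).\tag{9}
$$

In particular, $[x^*]_j=0$ whenever the inequality is strict.

Suppose inductively that $x^*$ vanishes outside $\mathcal B_s$. The choice of $c_s$ then gives $\frac1n\langle y^s,Ax^*\rangle\le\lambda\Omega(x^*)$. Evaluate the supremum defining $f_i^*(-y_i^s)$ at the point $a_i^\top x^*+(y_i^*-y_i^s)/\gamma$, and use $f_i(b+d)\le f_i(b)+f_i'(b)d+\frac\gamma2d^2$. This gives

$$
f_i^*(-y_i^s)\ge-y_i^s\,a_i^\top x^*-\mathcal F_i(x^*)+\frac{(y_i^s-y_i^*)^2}{2\gamma}.
$$

Averaging over $i$, we get

$$
\frac{\|y^s-y^*\|^2}{2n\gamma}\le\mathcal P(x^*)-\mathcal D(y^s)\le\mathcal P(\tilde x_s)-\mathcal D(y^s),
\qquad\text{so}\qquad\|y^s-y^*\|\le r_s.\tag{10}
$$

Thus (5) implies $\Omega_j^D(A_j^\top y^*)<n\lambda$, and hence $[x^*]_j=0$. So $x^*$ vanishes outside $\mathcal B_{s+1}$. $\square$

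### A.4 Proof of Theorem 2

*Proof.* By (10), the left side of the test (5) is at most $\Omega_j^D(A_j^\top y^*)+2\Omega_j^D(A_j)r_s$. If $r_s\to0$, this is eventually less than $n\lambda$ for each of the finitely many $j\notin\mathcal B^*$. This proves the first claim.

By Theorem 1, $\mathbb E\sum_s\|\tilde x_s-x^*\|^2<\infty$, so $\tilde x_s\to x^*$ almost surely. On that event $u^s\to y^*$, and $c_s\to1$ by (9). If the $f_i$ are convex, the Fenchel–Young equality and (9) give

$$
\mathcal D(u^s)=\mathcal F(\tilde x_s)+\tfrac1n\langle u^s,A\tilde x_s\rangle\longrightarrow\mathcal P(x^*).
$$

If they are also bounded below, then $\mathcal D(0)=\frac1n\sum_i\inf f_i$ is finite. By (10) and the concavity of $\mathcal D$,

$$
\mathcal P(x^*)\ge\mathcal D(y^s)\ge\frac1{c_s}\mathcal D(u^s)+\Big(1-\frac1{c_s}\Big)\mathcal D(0)\longrightarrow\mathcal P(x^*).
$$

Since also $\mathcal P(\tilde x_s)\to\mathcal P(x^*)$, the gap tends to zero almost surely. $\square$
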